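# SHARP SPEED LIMITS FOR REPRESENTATION CONTRACTION UNDER PREDETERMINED STEP SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an attention model with fixed values, gradient descent with a small constant step contracts same-target representations at rate $1/k$, and their rescaled differences approach explicit limits. We determine how far this law can be accelerated when the step sizes and the rescaling are fixed in advance. From a low-loss initialization, and for almost every preconditioner, an explicit schedule reaches excess loss $\exp(-\Omega(k/\log k))$ while approaching the same limits at a polynomial rate. An example with four components and two contexts shows that the order $k/\log k$ is optimal among rates valid at all large $k$. Without the limit requirement, the optimal order on this example is $k$. If the limits must be approached at rate $\exp(-\Omega(k^p))$, with $0<p\le 1/2$, it is $k^{1-p}$. The lower bounds hold for every nonnegative schedule, at almost every initialization and almost every value of the example's two parameters.

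## 1 INTRODUCTION

When training brings two representations together, one can ask how quickly their distance shrinks and what shape their difference takes. Anonymous (2027) answer both questions for an attention model trained with a small constant step $\eta$. For contexts that share an optimal mixture of components, they prove

$$\eta k\,(h_i^k-h_j^k)\longrightarrow g_{ij},\tag{1}$$

with an explicit vector $g_{ij}$. This is slow: their numerical check runs $10^8$ updates and ends with 3.8% relative error. We ask how fast the factor $\eta k$ can be made to grow if the steps may vary but the limit must stay the same.

Simply increasing the step does not work. When the optimal mixture has several components, the loss stays curved along the directions that mix them, and a long step amplifies any error in those directions. The components being removed impose a second constraint. Their proportions determine $g_{ij}$, and a step that removes them quickly also amplifies errors in these proportions.

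We show that the two constraints determine the order of the optimal exponent. The upper bound is a schedule with three kinds of step. It needs the assumptions behind (1) and a nondegeneracy condition that almost every preconditioner satisfies. The lower bound applies to any schedule and rescaling chosen in advance, on a two-parameter family of instances. At polynomial accuracy, keeping the limit costs exactly a factor of order $\log k$ in the exponent on this family.

## 2 Related Work

**Attention training and representation geometry.** Ataee Tarzanagh et al. (2023) relate attention training to maximum-margin token selection. Vasudeva et al. (2024) obtain exponentially fast concentration on one token with normalized gradient descent, for nearly orthogonal tokens whose non-optimal scores agree. Their steps depend on the gradient, and their optimum has no mixing direction. The closest work is Anonymous (2027). We use their model, their constant-step theorem, and their decoupling of the mixture from the residual weights. Limit (1) depends on bounded terms in the diverging scores, so directional convergence of the parameters does not imply it.

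**Long and short steps.** Kale et al. (2026) obtain loss $\exp(-\Omega(k^{1/3}))$ for separable logistic regression with a predetermined schedule. Davis et al. (2024) alternate many short steps with one adaptive long step, reaching accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ updates under fourth-order growth. Kelner et al. (2022) nest long and short steps across several fixed curvature scales. We borrow both the alternation and the nesting. In our setting the slow scale shrinks during training, but it can be predicted without observing the iterates.

**Lower bounds for schedules.** Tsai et al. (2026) and Ye & Liu (2026) prove polynomial worst-case lower bounds for predetermined steps on smooth convex functions. Those bounds do not apply to this model and do not involve a prescribed limit. Our product estimate adapts the classical potential-theoretic fact that a monic polynomial cannot be very small on a large set (Ransford, 1995). We apply it at two scales, and the interaction of the two inequalities gives the sharp rates.

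## 3 Step-Size Schedules and Representation Geometry

Shared scores $s$ determine the attention weights, the representations $h_i$, and the loss $L$, as specified in Appendix A. We study

$$s^{k+1}=s^k-\eta_kP\nabla L(s^k),\qquad P\succ0.\tag{2}$$

A *schedule* is a sequence $\eta_k\ge0$, and a *clock* is a sequence $\tau_k>0$. Both are fixed before training. Equation (1) uses $\eta_k=\eta$ and $\tau_k=\eta k$. Define the excess loss, distance, and limit error by

$$\mathcal E_k=L(s^k)-\inf L,\qquad D_k=\max_{i,j}\|h_i^k-h_j^k\|,\qquad \Delta_k=\max_{i,j}\|\tau_k(h_i^k-h_j^k)-g_{ij}\|.$$

Under the model's assumptions, $D_k=O(\mathcal E_k)$.

Table 1: **Optimal rates valid at all large $k$.** Theorem 1 attains each rate from low-loss initializations. The first row needs a sign condition on $P$, and the others need nondegeneracy. Both conditions hold for $P=I$ and throughout the example of Section 4. By Theorem 2, no schedule and clock improve the order of an exponent on a positive-measure set of that example's parameters and initializations.

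| Required limit error $\Delta_k$ | Optimal excess loss |
|---|---|
| No requirement | $\exp(-\Theta(k))$ |
| $O(k^{-\alpha})$, any fixed $\alpha>0$ | $\exp(-\Theta(k/\log k))$ |
| $\exp(-\Omega(k^p))$, $0<p\le1/2$ | $\exp(-\Theta(k^{1-p}))$ |

The middle row has the following explanation. Suppose the leading residual weights have size $1/\tau$, and write $q=\log\tau$. A step of size about $\tau$ shrinks the error in their proportions by a constant factor. It must be followed by about $q$ short steps to restore the mixture. A step of size $q\tau$ doubles $q$, but multiplies the proportion error by about $q$. Preparing for it takes about $\log q$ steps of size about $\tau$. Each doubling of $q$ therefore costs about $q\log q$ updates. Appendix B turns this count into a schedule, and Appendix C shows that no schedule avoids the cost.

## 4 A Four-Component Example

Take the standard basis of $\mathbb R^4$ as value vectors, with zero residual. Two equally weighted contexts have counts $(1,1,1,3)$ and $(1,1,3,1)$. The output logits are $(0,-h(1),-h(2))$, and the target is the first class. The cross-entropy is

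$$f(h)=\log\big(1+e^{-h(1)}+e^{-h(2)}\big).$$

For $(\lambda,\mu)\in[1,2]^2$, let $P$ have eigenvalue $\lambda$ on $(1,-1,0,0)$, eigenvalue $\mu$ on $(0,0,1,-1)$, and eigenvalue $1$ on their orthogonal complement. Thus $\lambda$ governs the optimal mixture, and $\mu$ governs the residual proportions.

The unique optimum is $h^*=(\tfrac12,\tfrac12,0,0)$. Both residual components have cost $\delta=(2+\sqrt e)^{-1}$, and the assumptions of Appendix A hold. In its notation,

$$M=\begin{pmatrix}1+\mu/2&1-\mu/2\\1-\mu/2&1+\mu/2\end{pmatrix},\qquad \chi=(\tfrac12,\tfrac12),\qquad g_{12}=\frac{(0,0,-1,1)}{2\delta}.\tag{3}$$

The lower bounds hold almost everywhere. They therefore persist when $P$ is known to lie in an arbitrarily small neighborhood of the identity.

## 5 Discussion

The limiting geometry in (1) is compatible with nearly exponential contraction, but accuracy and speed compete for the same updates. It matters that the rates must hold at all large times. With $\mathcal E_k+\Delta_k=O(k^{-3})$, the best distance at selected times on our example is $\exp(-e^{\Theta(\sqrt k)})$, by part (d) of the two theorems.

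The lower bounds do not cover steps or clocks that depend on the trajectory or on the exact instance. The $k/\log k$ bound needs $\Delta_k=O(\log^{-3}k)$, and we do not settle slower convergence to the limit. Our schedules use very large steps in exact arithmetic and are not proposed as practical optimizers.

## A Attention Model

### A.1 Assumptions and the constant-step limit

**Shared attention.** Context $i$ contains $n_i(a)$ copies of the value vector $b_a$, for $1\le a\le m$. Set

$$\pi_i(a)=\frac{n_i(a)e^{s_a}}{\sum_{a'}n_i(a')e^{s_{a'}}},\qquad h_i=r+\sum_a\pi_i(a)b_a,\qquad L=\sum_i\rho_if(h_i).$$

The weights $\rho_i$ are positive and sum to one. The function $f$ is the cross-entropy of a fixed affine softmax head against a common target.

Let $h^*=r+\sum_a\pi^*(a)b_a$ minimize $f$ over all mixtures. Write $T$ for the support of $\pi^*$ and $O$ for its complement. We keep the assumptions of Anonymous (2027):

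1. The set $O$ is nonempty, and every component occurs in some context.
2. On $T$, the counts satisfy $n_i(a)=c_in_0(a)$ with $c_i,n_0(a)>0$.
3. On $O$, the costs $\delta(a)=\langle\nabla f(h^*),r+b_a-h^*\rangle$ are positive.
4. The Hessian of $\pi\mapsto f(r+\sum_a\pi(a)b_a)$ at $\pi^*$ is positive definite on zero-sum vectors supported on $T$.

Then $\inf L=f(h^*)$ and $D_k=O(\mathcal E_k)$, by their Proposition 2 and Eq. 12.

**Residual coefficients.** Let the columns of $F$ be an orthonormal basis of the zero-sum vectors supported on $T$. Let $Q$ have columns $e_a-\mathbf 1_T/|T|$, for $a\in O$. Define

$$A=F^\top PF,\qquad R=F^\top PQ,\qquad M=Q^\top PQ-R^\top A^{-1}R\succ0.$$

Terms involving $F$ are omitted if $|T|=1$. Let $\chi$ minimize $\frac12u^\top Mu-\mathbf 1^\top u$ over $u\ge0$. Then $(M\chi)_a\ge1$, with equality on the nonempty support $J$ of $\chi$. With $\bar n_a=\sum_i\rho_in_i(a)/c_i$, define

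$$\Gamma_{ij}u=\sum_{a\in O}u_a\frac{n_i(a)/c_i-n_j(a)/c_j}{\delta(a)\bar n_a}(r+b_a-h^*),\qquad g_{ij}=\Gamma_{ij}\chi.$$

Call $P$ *nondegenerate* if $(M\chi)_a>1$ for all $a\in O\setminus J$. Degeneracy requires one of finitely many rational equations $M_{aJ}M_{JJ}^{-1}\mathbf 1=1$ in the entries of $P$. At $P=I$ we have $M=I+\mathbf 1\mathbf 1^\top/|T|$, and the left side is $|J|/(|J|+|T|)<1$ for every choice of $J$. Hence $I$ and almost every $P$ are nondegenerate.

**Constant-step theorem** (Anonymous, 2027, Theorem 1). *There are $\varepsilon_0,\eta_0>0$ such that any finite initialization with $\mathcal E_0<\varepsilon_0$ and any constant step $0<\eta\le\eta_0$ give $\pi_i\to\pi^*$ and*

$$\eta k\,\pi_i(a)\longrightarrow\chi_a\frac{n_i(a)/c_i}{\delta(a)\bar n_a},\qquad a\in O.$$

We call these initializations *low-loss*.

### A.2 Local coordinates

Products $\circ$, exponentials, and logarithms of vectors are taken entrywise. The following change of variables comes from Appendices D.3–D.4 of Anonymous (2027).

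**Proposition 1** (Local form). *There are coordinates $z\in\mathbb R^{|T|-1}$ and $u\in(0,\infty)^O$ on scores modulo constants in which the excess loss $E(z,u)$ extends analytically near the origin. At the origin, $E=0$, $\nabla_zE=0$, $H:=\nabla_z^2E\succ0$, and $\nabla_uE=\mathbf 1$. Update (2) becomes*

$$z^+=z-\eta_k\nabla_zE,\qquad \log u^+=\log u-\eta_kM(u\circ\nabla_uE).\tag{4}$$

*Near the origin,*

$$E=O(\|z\|^2+\|u\|),\qquad h_i-h_j=\Gamma_{ij}u+O\big(\|u\|(\|z\|+\|u\|)\big).\tag{5}$$

*In the setting of the constant-step theorem, $z_k\to0$ and $\eta k\,u_k\to\chi$.*

*Proof.* Put $x=F^\top s$ and $y=Q^\top s$. The unnormalized weights of context $i$ are proportional to $n_0(a)e^{(Fx)_a}$ on $T$ and $n_i(a)e^{y_a}/c_i$ on $O$. Let $x^*$ give the mixture $\pi^*$ on $T$, and let $Z^*=\sum_{a\in T}n_0(a)e^{(Fx^*)_a}$. Set

$$z=A^{-1/2}(x-x^*),\qquad u_a=\frac{\delta(a)\bar n_a}{Z^*}\exp\big(y_a-[R^\top A^{-1}(x-x^*)]_a\big).$$

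The chain rule gives $\nabla_z=A^{1/2}\nabla_x+A^{-1/2}R\nabla_y$ and $u\circ\nabla_u=\nabla_y$. Substituting $\nabla_s=F\nabla_x+Q\nabla_y$ into (2) yields (4).

The attention weights are analytic in $(z,u)$ near the origin. For $a\in O$,

$$\pi_i(a)=\frac{n_i(a)/c_i}{\delta(a)\bar n_a}\,u_a\big(1+O(\|z\|+\|u\|)\big).$$

This gives $\nabla_uE(0,0)=\mathbf 1$ and the last claim. On $u=0$, all representations agree and $E$ is minimized at $z=0$. Assumption 4 gives $H\succ0$, and Taylor expansion gives (5). □

## B Accelerating Schedules

### B.1 Main theorem

Each schedule below is determined by the desired exponent and three numbers: a *short step* $\eta$, an integer $N$, and a warm-up length $k_0$. The same data determine the clock.

**Theorem 1** (Attainable rates). *Assume 1–4 and a low-loss initialization. For each statement below, the corresponding schedule in Section B.3 satisfies it for some $c>0$, provided $\eta$ is small enough, then $N$ is large enough, and then $k_0$ is large enough.*

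*(a) If $M$ has nonnegative entries, then $\mathcal E_k=O(e^{-ck})$.*

*For (b)–(d), assume instead that $P$ is nondegenerate.*

*(b) For any prescribed $\alpha>0$, $\mathcal E_k=O(e^{-ck/\log k})$ and $\Delta_k=O(k^{-\alpha})$.*

*(c) For any prescribed $0<p\le1/2$, $\mathcal E_k=O(e^{-ck^{1-p}})$ and $\Delta_k=O(e^{-ck^p})$.*

*(d) $\mathcal E_k+\Delta_k=O(k^{-3})$, and $D_k\le\exp(-e^{c\sqrt k})$ for infinitely many $k$.*

No exact knowledge of the instance is needed. Consider any Borel probability distribution on instances and initializations satisfying the hypotheses, and take $1/\eta$ to be an integer. Applying Fatou's lemma in $k_0$, $N$, and $1/\eta$ shows that a single triple succeeds with probability as close to one as desired. In particular, each rate is attained by one schedule on a positive-measure set in the example of Section 4.

### B.2 Restoring the mixture and the residual proportions

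Write $w=\nabla_zE$, and fix $\eta\le\eta_0$ with $\eta\|H\|\le1$. On a small ball about the origin, we have $\partial_{u_a}E\ge1/2$ and $\|I-\eta\nabla_z^2E\|\le\kappa$ for some $\kappa<1$. On this ball,

$$\|z\|\le C(\|w\|+\|u\|),\qquad \|w\|\le C(\|z\|+\|u\|).\tag{6}$$

We require $\kappa^N\le e^{-3}$. Lemma 2 may enlarge $\kappa$, and $N$ is chosen afterward. The constants in both lemmas are independent of $N$, although the threshold on $\tau$ depends on it.

**Lemma 1** (Short steps). *There are $\varepsilon_1,C_0>0$ such that the following holds for large $\tau$. Suppose $\|z\|\le\varepsilon_1$ and $\tau\|u\|\le\|\chi\|+1$. Every state $(z',u')$ during the next $\lceil N\log\tau\rceil$ short steps satisfies*

$$\|z'\|\le C_0(\|z\|+1/\tau),\qquad \|\log u'-\log u\|_\infty\le\tau^{-1/2}.$$

*The final state has $\|w\|\le C_0\tau^{-2}$.*

*Proof.* Inside the ball, a short step changes $\log u$ by $O(\|u\|)$. The mean value formula gives $\|w^+\|\le\kappa\|w\|+C\|u\|^2$. As long as no coordinate of $u$ has doubled, after $j$ steps we therefore have

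$$\|w_j\|\le\kappa^j\|w_0\|+C\tau^{-2},\qquad \|\log u_j-\log u_0\|_\infty\le Cj/\tau.$$

For small $\varepsilon_1$ and large $\tau$, these bounds and (6) keep the next state in the ball and prevent doubling for $j\le\lceil N\log\tau\rceil$. The claims follow by induction. □

Call a state *relaxed at $\tau$* if $\|w\|\le C_0\tau^{-2}$. A *$\gamma$-block* takes one step of size $\gamma\tau$, resets the clock to $\tau'=e^\gamma\tau$, and then takes $\lceil N\log\tau'\rceil$ short steps with the clock held fixed.

**Lemma 2** (Blocks). *Let $P$ be nondegenerate and $\eta$ small enough. There are a norm $|\cdot|$ and $\varepsilon_2\in(0,1]$ with the following property. Start near the origin from a state relaxed at a large $\tau$, and put $d=|\tau u-\chi|$. For any state produced by a $\gamma$-block, put $d'=|\tau'u'-\chi|$.*

*(i) If $\gamma=\eta$ and $d\le\varepsilon_2$, then $d'\le\kappa d+C\tau^{-1/2}$.*

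*(ii) If $1\le\gamma\le\tau^{1/4}$ and $\gamma d\le\varepsilon_2$, then $d'\le C(\gamma d+\tau^{-1/2})$.*

*In both cases $\|z'\|\le C(1+\gamma)/\tau$, and the final state is relaxed at $\tau'$.*

*Proof.* Define $\Phi_\gamma(V)=V\circ\exp(\gamma(\mathbf 1-MV))$, which fixes $\chi$. The derivative of $\Phi_\eta$ at $\chi$ is block triangular, with diagonal blocks

$$I-\eta\,\mathrm{diag}(\chi_J)M_{JJ},\qquad \mathrm{diag}\big(e^{\eta(1-(M\chi)_a)}\big)_{a\notin J}.$$

The matrix $\mathrm{diag}(\chi_J)M_{JJ}$ is similar to a positive-definite matrix. For small $\eta$, nondegeneracy therefore makes the spectral radius less than one. In a suitable norm, after enlarging $\kappa<1$, we have $|\Phi_\eta(V)-\chi|\le\kappa|V-\chi|$ near $\chi$.

Now suppose $\gamma\ge1$ and $\gamma|V-\chi|\le1$. On $J$, the exponent $\gamma(1-(MV)_a)$ is $O(\gamma|V-\chi|)$. Off $J$, it is bounded above and $\chi_a=0$. Hence $|\Phi_\gamma(V)-\chi|\le C\gamma|V-\chi|$.

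At the start of a block, (6) gives $\|z\|=O(1/\tau)$, so $\nabla_uE=\mathbf 1+O(1/\tau)$. By (4), the first step produces

$$\|z^+\|\le C(1+\gamma)/\tau,\qquad \tau'u^+=\Phi_\gamma(\tau u)\circ\exp\big(O(\gamma/\tau)\big).$$

For small $\varepsilon_2$ and large $\tau$, Lemma 1 applies at $\tau'$ and gives all the claims. □

The clock update $\tau'=e^\gamma\tau$ is valid for every instance because $(M\chi)_a=1$ on $J$. This is why the long steps can be predetermined.

### B.3 Proof of Theorem 1

**Parts (b) and (c).** Take $k_0$ short steps, set $\tau=\eta k_0$, and take $\lceil N\log\tau\rceil$ more. Earlier clock values are irrelevant. For large $k_0$, Proposition 1 and Lemma 1 give a relaxed state with $d\le\varepsilon_2/2$.

Set $\nu(q)=(3\alpha+3)\log q$ for (b), and $\nu(q)=q^{p/(1-p)}$ for (c). In both cases, $\log q\le\nu(q)\le q$ for large $q$. Repeat the following *epoch*, where $q=\log\tau$ is evaluated at its start:

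1. Run $\lceil N\nu(q)\rceil$ blocks with $\gamma=\eta$.
2. Run one block with $\gamma=q$.

Suppose the epoch starts with error $d_0\le\varepsilon_2/2$. By Lemma 2(i), its $j$th $\eta$-block has

$$d\le\kappa^jd_0+Ce^{-q/2}\le\varepsilon_2.\tag{7}$$

After these blocks, $d\le e^{-3\nu(q)}+Ce^{-q/2}$. For large $q$, Lemma 2(ii) applies and gives $d\le e^{-\nu(q)/3}\le\varepsilon_2/2$ throughout the last block. The induction therefore continues.

The next value of $q$ lies in $[2q,Kq]$ for a constant $K$. Every state produced by an epoch after the first thus satisfies

$$d=O(e^{-\nu(q/K)/3}),\qquad \|z\|=O(qe^{-q}),\qquad \|u\|=O(e^{-q}).$$

By (5), $\mathcal E_k=O(e^{-q})$ and $\Delta_k=O(e^{-\nu(q/K)/3})$.

An epoch takes $O(q\nu(q))$ updates. Since $q$ at least doubles between epochs, $k=O(q\nu(q))$ throughout the epoch. For (b), this gives $q\ge ck/\log k$ and $\Delta_k=O(q^{-\alpha-1})=O(k^{-\alpha})$. For (c), it gives $q\ge ck^{1-p}$ and $\nu(q/K)\ge ck^p$.

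**Part (d).** Use $\nu(q)=q$, and give the last block $\gamma=e^{q/8}$. Before that block, (7) gives $d=O(e^{-q/2})$, so Lemma 2(ii) applies. The new logarithmic clock is $q'\asymp e^{q/8}$. The long step occurs at a time $k=O(q^2)$, and immediately afterward $D_k=O(e^{-q'})$. This proves the distance bound.

Throughout that block, $k=O(q')$ and $\mathcal E_k+\Delta_k=O(q'^{-3})$. During the $j$th $\eta$-block of the next epoch, $k=O(jq')$ and $j=O(q')$. By (5) and (7),

$$\mathcal E_k+\Delta_k=O(\kappa^jq'^{-3}+e^{-q'/2})=O(k^{-3}).$$

**Part (a).** Use the same warm-up with $\tau=\sqrt{k_0}$. It gives a relaxed state with $\|u\|\le1/\tau$. Take one step of size $\tau^{3/2}$. Since $M$ is entrywise nonnegative,

$$\|z^+\|=O(\tau^{-1/2}),\qquad u_a^+\le u_a\exp(-\tau^{3/2}M_{aa}u_a/2)=O(\tau^{-3/2}).$$

Take the short steps of Lemma 1 at $\tau'=\tau^{5/4}$. The resulting state is relaxed at $\tau'$ and has $\|u\|\le1/\tau'$, so we can repeat. Each repetition takes $O(\log\tau)$ updates, during which $\mathcal E_k=O(1/\tau)$. Since $\log\tau$ grows geometrically, $k=O(\log\tau)$. □

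## C Lower Bounds for Every Schedule

### C.1 Main theorem

**Theorem 2** (Speed limits). *Fix a schedule, a clock, and $0<p\le1/2$. In the example of Section 4, the following holds for almost every $(\lambda,\mu,s^0)\in[1,2]^2\times\mathbb R^4$. If*

$$\mathcal E_k=O(k^{-1-\beta})\quad\text{for some }\beta>0,\tag{8}$$

*then there is a finite $C$ such that:*

*(a) $D_k\ge e^{-Ck}$ infinitely often.*

*(b) If $\Delta_k=O(\log^{-3}k)$, then $D_k\ge e^{-Ck/\log k}$ infinitely often.*

*(c) If $\Delta_k=O(e^{-ck^p})$ for some $c>0$, then $D_k\ge e^{-Ck^{1-p}}$ infinitely often.*

*(d) If $\Delta_k=O(k^{-2})$, then $D_k\ge\exp(-e^{C\sqrt k})$ for all large $k$.*

*(e) $\Delta_k\ge e^{-C\sqrt k}$ infinitely often.*

Any loss rate improving on Table 1 would satisfy (8). Since $D_k=O(\mathcal E_k)$, the lower bounds in that table need no separate loss assumption. Part (e) shows that its last row cannot extend beyond $p=1/2$.

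### C.2 A product estimate

Write $\bar a=\min(a,1)$.

**Lemma 3** (Cost of long steps). *Let $a_k,\epsilon_k,\ell_k\ge0$ be fixed sequences with $\epsilon_k\to0$ and $\sum_k\bar a_k\epsilon_k<\infty$. Let $\Omega\subset[1,2]\times\mathbb R^n$ have positive measure, and denote its first coordinate by $\lambda$. Suppose measurable functions $X_k$ never vanish on $\Omega$ and satisfy, at each of its points,*

$$X_{k+1}=X_k\big[1-a_k\lambda(1+O(\epsilon_k))\big],\qquad X_k=O(e^{-\ell_k})$$

*as $k\to\infty$. Then*

$$\ell_k+\sum_{j<k}\log(1+a_j)=O\Big(1+\sum_{j<k}\bar a_j\Big).$$

*Proof.* Pass to a positive-measure subset on which the implied constants are uniform from some index $k_1$ onward. After multiplying $\epsilon_k$ by a constant and increasing $k_1$, the relative error is at most $\epsilon_k\le1/4$.

Consider

$$B_k=\{\lambda\in[1,2]:|1-a_k\lambda|\le2\epsilon_ka_k\lambda\}.$$

This set is empty unless $a_k\ge1/3$, and it lies within $4\epsilon_k$ of $1/a_k$. Its measure is therefore at most $24\bar a_k\epsilon_k$. By Borel–Cantelli, we may shrink $\Omega$ and increase $k_1$ so that $\lambda\notin B_k$ for all $k\ge k_1$. Shrink once more so that $|X_{k_1}|$ is bounded below.

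Let $j\ge k_1$. If $a_j<1/8$, then

$$\log|X_{j+1}/X_j|\ge-5a_j\ge\log(1+a_j)-6a_j.$$

If $a_j\ge1/8$, then

$$|X_{j+1}/X_j|\ge\tfrac12|1-a_j\lambda|\ge\frac{1+a_j}{18}\,|\lambda-1/a_j|.$$

At most $8\sum_{j<k}\bar a_j$ indices below $k$ are of the second kind. Summing logarithms gives

$$\ell_k+\sum_{j<k}\log(1+a_j)+\sum_{\substack{k_1\le j<k\\a_j\ge1/8}}\log|\lambda-1/a_j|\le C\Big(1+\sum_{j<k}\bar a_j\Big).\tag{9}$$

Let $\Lambda$ be the set of $\lambda$ whose section of $\Omega$ has positive measure. By Fubini's theorem, $|\Lambda|>0$. For any $t$, the mean of $\log|\lambda-t|$ over $\Lambda$ is at least $\log(|\Lambda|/2)-1$, its value on an interval of the same length centered at $t$. Averaging (9) over $\Lambda$ proves the lemma. □

### C.3 Dynamics of the example

Up to a common constant, write $s=(x,-x,y+\xi,y-\xi)$. Update (2) reads

$$x^+=x-\tfrac12\eta_k\lambda\,\partial_x\mathcal E,\qquad \xi^+=\xi-\tfrac12\eta_k\mu\,\partial_\xi\mathcal E,\qquad y^+=y-\eta_k\partial_y\mathcal E.$$

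These formulas make $x_k$ and $\xi_k$ analytic functions of $(\lambda,\mu,s^0)\in\mathbb R^6$. Neither vanishes identically, since $x_k=x_0$ at $\lambda=0$ and $\xi_k=\xi_0$ at $\mu=0$. After discarding a null set, $x_k\xi_k\ne0$ for every $k$.

Set

$$v=e^y,\qquad \omega=v\cosh\xi,\qquad \omega_{1}=4\omega-2v\sinh\xi,\qquad \omega_2=4\omega+2v\sinh\xi.$$

With $Z_i=2\cosh x+\omega_i$, the representations are

$$h_1=\frac{(e^x,e^{-x},ve^\xi,3ve^{-\xi})}{Z_1},\qquad h_2=\frac{(e^x,e^{-x},3ve^\xi,ve^{-\xi})}{Z_2}.$$

Thus $\mathcal E=\frac12\sum_i\psi(x,\omega_i)$, where $\psi$ is analytic, even in $x$, and

$$\psi(x,t)=\tfrac\delta4x^2+\tfrac\delta2t+O(x^4+t^2).$$

Suppose $\mathcal E_k\to0$. Uniqueness of the optimum gives $x\to0$ and $\omega\to0$, so $\mathcal E\asymp x^2+\omega$. Writing $\psi_i'=\partial_t\psi(x,\omega_i)$, we have

$$\partial_\xi\mathcal E=2v\sinh\xi\,(\psi_1'+\psi_2')+\omega(\psi_2'-\psi_1')=2\delta v\sinh\xi\,(1+O(\mathcal E)).\tag{10}$$

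The other two derivatives give

$$x^+=x\big[1-\tfrac\delta4\eta_k\lambda(1+O(\mathcal E))\big],\qquad y^+=y-2\delta\eta_k\omega(1+O(\mathcal E)).\tag{11}$$

The first two coordinates of $h_1-h_2$ are $O(\omega)$. The last two are

$$-ve^\xi\,\frac{3Z_1-Z_2}{Z_1Z_2},\qquad ve^{-\xi}\,\frac{3Z_2-Z_1}{Z_1Z_2}.$$

Both fractions equal $1+O(\mathcal E)$, so $D_k\asymp\omega$.

Suppose also that $\Delta_k\to0$. Comparison with (3) gives $2\delta\tau_kve^{\pm\xi}=1+O(\Delta_k+\mathcal E_k)$. Since $Z_2-Z_1=4v\sinh\xi$, the logarithm of the absolute ratio of the last two coordinates is $2\xi+O(v|\xi|)$. Hence $\xi_k=O(\Delta_k)$. With $\gamma_k=\eta_k/\tau_k$, Eqs. (10) and (11) yield

$$\xi^+=\xi\big[1-\tfrac12\gamma_k\mu(1+O(\Delta_k+\mathcal E_k))\big],\qquad y^+=y-\gamma_k(1+o(1)).\tag{12}$$

Define two sequences that depend only on the schedule and clock:

$$S_k=\sum_{j<k}\gamma_j,\qquad W_k=\sum_{j<k}\bar\gamma_j.$$

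Because $y\to-\infty$, we obtain

$$\log(1/D_k)\sim\log\tau_k\sim S_k\longrightarrow\infty.\tag{13}$$

### C.4 Two constraints on the schedule

Suppose (8) holds on a set $\Omega$ of positive measure. Passing to a subset, we may fix $\beta$.

**Stability of the mixture.** Apply Lemma 3 to $x_k$, using (11), $\epsilon_k=k^{-1-\beta}$, and $\ell_k=0$. It gives

$$\sum_{j<k}\log(1+\eta_j)=O(k).\tag{14}$$

Assume further that $\Delta_k\to0$ on $\Omega$. Concavity gives $\log(1+\gamma_j\tau_j)\ge\bar\gamma_j\log(1+\tau_j)$. By (13) and (14),

$$\sum_{j<k}\bar\gamma_jS_j=O(k).\tag{15}$$

The sequence $S_j$ is nondecreasing, $W_j\le S_j$, and $W_k^2=\sum_{j<k}(2\bar\gamma_jW_j+\bar\gamma_j^2)$. Therefore

$$W_{2k}-W_k=O(k/S_k),\qquad W_k=O(\sqrt k).\tag{16}$$

**Stability of the residual proportions.** Suppose $\Delta_k=O(e^{-\ell_k})$ on $\Omega$, for a fixed sequence $\ell_k\to\infty$ with $\sum_k\bar\gamma_ke^{-\ell_k}<\infty$. Apply Lemma 3 to $\xi_k$, using (12), the parameter $\mu$, and $\epsilon_k=e^{-\ell_k}+k^{-1-\beta}$. It gives

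$$\ell_k+\sum_{j<k}\log(1+\gamma_j)=O(1+W_k).\tag{17}$$

### C.5 Proof of Theorem 2

For each part, suppose that its hypotheses hold and its conclusion fails on a set $\Omega$ of positive measure.

**Part (a).** Failure means $\log(1/D_k)/k\to\infty$. By (14), $\eta_k\le e^{O(k)}$, so $\sum_k\eta_kD_k<\infty$. Equation (11) then makes $y_k$ bounded. This contradicts $e^y\le\omega\to0$.

**Part (b).** By (13), failure means $S_k\log k/k\to\infty$. Equation (16) gives $W_{2k}-W_k=o(\log k)$. Summing over dyadic intervals shows that $\sum_k\bar\gamma_k\log^{-3}k<\infty$. Thus (17) applies with $\ell_k=3\log\log k$. Also, $S_k\ge\sqrt k$ eventually, so

$$k=o(S_k\log S_k).\tag{18}$$

Divide the large indices into consecutive stages. A stage starting at index $k$, with $S=S_k$, contains all $j\ge k$ for which $S_j<2S$. Each stage is finite, and its values $\gamma_j$ sum to at least $S$. By (18), its last index is $o(S\log S)$. Equation (15) now gives

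$$\sum_{j\in\text{stage}}\bar\gamma_j=o(\log S).\tag{19}$$

Since $\gamma_j=\bar\gamma_j\max(1,\gamma_j)$, every sufficiently late stage contains a step with $\gamma_j\ge\sqrt S$. Hence

$$\sum_{j\in\text{stage}}\log(1+\gamma_j)\ge\tfrac12\log S.\tag{20}$$

Sum (19) and (20) over the stages. Along the stage endpoints, the ratio of $\sum_{j<k}\log(1+\gamma_j)$ to $1+W_k$ tends to infinity. This contradicts (17).

**Part (c).** Pass to a subset on which one value of $c$ works. Failure means $S_k/k^{1-p}\to\infty$. By (16) and dyadic summation, $W_k=o(k^p)$. This contradicts (17) with $\ell_k=ck^p$.

**Part (d).** Apply (17) with $\ell_k=2\log k$. Together with (16), it gives

$$\log(1+S_k)\le\sum_{j<k}\log(1+\gamma_j)=O(\sqrt k).$$

By (13), the claimed bound holds on $\Omega$, a contradiction.

**Part (e).** Failure means $\Delta_k^{1/\sqrt k}\to0$. By Egorov's theorem, this convergence is uniform on a positive-measure subset. There, $\Delta_k\le e^{-\ell_k}$ eventually, for a fixed sequence with $\ell_k/\sqrt k\to\infty$. Equations (16) and (17) give $\ell_k=O(\sqrt k)$, a contradiction. □
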